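# Higher-order under-approximating AE extensions for vector-valued functions, and the optimal convergence exponent for their images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study guaranteed under-approximations of function images computed from Taylor polynomials and remainder bounds. Goubault and Putot gave such an extension for the robust range of a scalar function, and treat vector-valued functions through boxes built one component at a time. We extend their formula directly to vector-valued functions, under a first-order condition which is void in the scalar case and allows singular Jacobians. A multiscale subdivision then dispenses with this condition. Let $f:[0,1]^m\to\mathbb R^n$, $m\ge n\ge2$, have derivatives up to order $r\ge2$ bounded by a known constant, and put $s=m-n+2$. From $N$ Taylor polynomials we obtain under- and over-approximations of the image whose difference has volume $O(N^{-\min(r,2r-s)/m})$, with an extra logarithm when $r=s$. No rank or genericity assumption is made. Among deterministic methods that evaluate derivatives at $N$ points, this exponent is optimal when $r>s/2$, and no algebraic rate is possible when $r\le s/2$. With disturbances, the same precision at a given mesh size holds for each disturbance value. For the robust range under a continuum of disturbances, we show that no such method converges without a further hypothesis.

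## 1. Introduction

An under-approximation of a reachable set proves that certain states are attained. Together with an over-approximation, it leaves a region of undecided states. The volume of this region measures the precision of the analysis, and one wants it to decrease quickly as more computation is spent.

Goubault and Putot (2021), cited below as [GP], showed how to use Taylor expansions for this purpose. For a scalar function, they under-approximate the robust range of the polynomial part and shrink the result by the remainder. For a vector-valued function, they assign each input to one output and treat it as a disturbance for the others. The result is a box or a skewed box, which may be empty, and it comes with no bound on the part of the image that is lost.

We give a vector-valued version of the scalar formula, and use it to determine how precise a higher-order under-approximation can be.

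**Contents and contributions.**

- Section 2 recalls the extension of [GP] and the semi-algebraic facts that we need.
- Section 3 generalizes this extension to robust ranges in $\mathbb R^n$, under a steerability condition on $n-1$ of the outputs (Theorem 1). The approximations may be non-convex.
- Section 4 applies Theorem 1 at several scales to an arbitrary function $[0,1]^m\to\mathbb R^n$, $m\ge n\ge 2$, with a known $C^r$ bound, $r\ge2$. Put $s=m-n+2$. At mesh size $h$, the undecided volume is $O(h^r)$ for $r>s$, $O(h^r\log(1/h))$ for $r=s$, and $O(h^{2r-s})$ for $r<s$ (Theorem 2). For fixed $m,n,r$, testing a point takes time linear in the number of cells.
- Section 5 gives lower bounds for all deterministic methods based on pointwise derivatives, including adaptive ones (Theorem 3). They match Theorem 2 up to a constant for $r>s/2$, $r\ne s$, and up to a logarithm for $r=s$. For $r<s/2$, the worst-case error does not tend to zero. High order is thus necessary when there are many more inputs than outputs.
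- Section 6 treats disturbances and discrete-time systems.

**Related work.** AE extensions originate in modal interval analysis (Goldsztejn, 2012), and were developed for robust ranges by Goubault and Putot (2020) and in [GP]. They have since been extended to arbitrary quantifier alternations (Goubault and Putot, 2023) and combined with pavings (Goubault et al., 2026). The subdivision methods of Goldsztejn and Jaulin (2010) and Mullier et al. (2013) certify full-dimensional boxes where the Jacobian has full rank. Chen et al. (2014) and Kochdumper and Althoff (2020) compute non-convex under-approximations for flows. Franek et al. (2016) certify individual values of an approximately known map by obstruction theory.

Higher convergence orders are well studied for scalar ranges (Cornelius and Lohner, 1984; Hormann et al., 2023; Zhang et al., 2026), and Lew et al. (2023) give error bounds for the convex hull of an image. We know of no earlier matching upper and lower bounds for under-approximating the image itself on the classes considered here.

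We borrow several ideas. Theorem 1 combines exact penalization (Clarke, 1983) with a deformation argument of the kind used in critical point theory. Lemma 4 is a two-point variant of the quantitative Sard theorem of Yomdin (1983), and its proof follows the selection method and Vitushkin's covering bound as presented by Yomdin and Comte (2004). Subdividing until a value ceases to be nearly critical is in the spirit of Yomdin (1985).

The threshold $r=s/2$ has a known qualitative counterpart. The points of rank at most $n-2$ of a $C^r$ map have an image of dimension at most $n-2+s/r$ (Federer, 1969, 3.4.3). Singular maps with large images were constructed by Kaufman (1979) and Bates (1992). Our lower bound joins a finite version of Kaufman's construction to the usual hidden-bump argument (Novak, 1988).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $Df$ for the Jacobian, and $\operatorname{vol}$ for Lebesgue measure. Controls $u$ range over a compact box $U\subset\mathbb R^m$, and disturbances $w$ over a non-empty set $W$. The robust range of $f:W\times U\to\mathbb R^n$ is
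$$\operatorname{range}(f,W,U)=\{z\mid \forall w\in W,\ \exists u\in U,\ z=f(w,u)\}.$$
Without disturbances it is the image $f(U)$. Once an index $i$ is fixed, $\hat z\in\mathbb R^{n-1}$ is $z$ with its $i$-th coordinate removed. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the dimensions and on $r$.

## 2. Background: scalar AE extensions and semi-algebraic sets

### 2.1 The higher-order scalar extension

Let $f=\alpha+\beta$ be scalar, with a remainder $\beta$ taking values in $[\underline\beta,\overline\beta]$. Suppose that $[\underline I,\overline I]$ is contained in the robust range of $\alpha$. For elementary functions, Theorems 4 and 5 of [GP] together state that
$$[\underline I+\overline\beta,\ \overline I+\underline\beta]\subseteq\operatorname{range}(f,W,U).\tag{1}$$
For vector-valued functions, shrinking the image of $\alpha$ by the remainder is unsound.

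**Example 1.** The image of $\alpha(u)=(1+u_1)(\cos2\pi u_2,\sin2\pi u_2)$ over $[0,1]^2$ is an annulus, which contains the disc of radius $1/2$ about $(3/2,0)$. The function $f(u)=\alpha(u_1,\epsilon+(1-2\epsilon)u_2)$ tends to $\alpha$ with all its derivatives as $\epsilon\downarrow0$. Yet it never takes the value $(3/2,0)$.

**Remark 1.** Theorem 4 of [GP] is stated for any elementary $g$ such that $\forall u\,\exists\xi,\ f(u)=g(u,\xi)$. In this generality it needs a further hypothesis. On $[-1,1]$, the functions $f=1$ and $g=(u-\xi)^2$ qualify, but the robust range of $g$ with respect to $\xi$ is $[0,1]$. The additive form (1) is correct. Our proofs do not rely on either statement.

### 2.2 Semi-algebraic sets

A first-order formula over the reals has *bounded complexity* if its length and the degrees of its polynomials are $\lesssim1$. Its coefficients are arbitrary. We use the same term for the set it defines. We need three standard facts; see Basu et al. (2006) for the first two and Yomdin and Comte (2004) for the third.

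- **(S1)** A set of bounded complexity has $\lesssim1$ connected components. They have bounded complexity and depend semi-algebraically on the coefficients. Computing them, or deciding a sentence of bounded complexity, takes $\lesssim1$ arithmetic operations and comparisons.
- **(S2)** A semi-algebraic set is a finite disjoint union of semi-algebraic $C^1$ manifolds. Semi-algebraic bijections preserve dimension.
- **(S3)** A set of bounded complexity, of dimension at most $k$ and diameter $\lesssim1$, has $k$-dimensional Hausdorff measure $\lesssim1$.

## 3. Generalization to vector-valued AE extensions

The idea is to steer $n-1$ outputs to their targets, and to obtain the last one from connectedness. Fix an index $i$ and a number $\lambda>0$, and set
$$\nu(z)=|z_i|+\lambda\|\hat z\|,\qquad \Gamma_i=\{c\in\mathbb R^n\mid \|\hat c\|=\lambda,\ |c_i|\le1\}.$$

**Definition 1.** A $C^1$ function $g:U\to\mathbb R^n$ is *steerable towards $z$ at $u$* if, for every $c\in\Gamma_i$ such that $\hat c$ is a positive multiple of $\hat g(u)-\hat z$, there is $y\in U$ with
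$$\langle c,Dg(u)(y-u)\rangle<0.$$
A non-empty compact connected set $C\subseteq U$ is *admissible* for $(g,z)$ if $g$ is steerable towards $z$ at every $u\in U$ such that $\nu(g(u)-z)\le\max_{v\in C}\nu(g(v)-z)$.

Steerability is void when $\hat g(u)=\hat z$, and in particular when $n=1$. It does not require $Dg(u)$ to have rank $n$.

**Theorem 1.** *Let $f,\alpha:W\times U\to\mathbb R^n$, with $f(w,\cdot)$ of class $C^1$ for each $w$, and suppose that*
$$\underline\beta\le f_i-\alpha_i\le\overline\beta,\qquad \|\hat f-\hat\alpha\|\le b.$$
*Let $B\subseteq\mathbb R^n$. For each $w$, let $\mathcal C(w)$ be a family of sets that are admissible for $(f(w,\cdot),z)$ for all $z\in B$. Put $e^-=\underline\beta-\lambda b$, $e^+=\overline\beta+\lambda b$, and*
$$a^-(w,C,\hat z)=\inf_{u\in C}\big(\alpha_i(w,u)+\lambda\|\hat\alpha(w,u)-\hat z\|\big),$$
$$a^+(w,C,\hat z)=\sup_{u\in C}\big(\alpha_i(w,u)-\lambda\|\hat\alpha(w,u)-\hat z\|\big).$$
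*Define*
$$\mathcal I=\{z\in B\mid\forall w\in W,\ \exists C\in\mathcal C(w),\ a^-+e^+\le z_i\le a^++e^-\},\tag{2}$$
$$\mathcal O=\{z\in B\mid\forall w\in W,\ \exists C\in\mathcal C(w),\ a^-+e^-\le z_i\le a^++e^+\}.\tag{3}$$

*(a) We have $\mathcal I\subseteq\operatorname{range}(f,W,U)$.*

*(b) If each $\mathcal C(w)$ covers $\{u\mid f(w,u)\in B\}$, then $\operatorname{range}(f,W,U)\cap B\subseteq\mathcal O$.*

*(c) If each $\mathcal C(w)$ has one member, every line parallel to the $i$-th axis meets $\mathcal O\setminus\mathcal I$ in a set of length at most $2(e^+-e^-)$. If there is no disturbance and the family has $k$ members, this length is at most $2k(e^+-e^-)$.*

For $n=1$ we may take $b=0$, $B=\mathbb R$ and $\mathcal C(w)=\{U\}$. Then
$$\mathcal I=\big[\sup_w\inf_u\alpha+\overline\beta,\ \inf_w\sup_u\alpha+\underline\beta\big],$$
which contains the interval (1). Note also that $\alpha$ need not be continuous, so it may be a piecewise Taylor polynomial.

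The proof rests on an intermediate value lemma.

**Lemma 1.** *Let $C$ be admissible for $(g,z)$. If there are $u^-,u^+\in C$ such that*
$$g_i(u^-)+\lambda\|\hat g(u^-)-\hat z\|\ \le\ z_i\ \le\ g_i(u^+)-\lambda\|\hat g(u^+)-\hat z\|,$$
*then $z\in g(U)$.*

**Proof.** Translate so that $z=0$, and suppose that $0\notin g(U)$. Let $\varphi_\pm=\lambda\|\hat g\|\pm g_i$, so that $\nu(g)=\max(\varphi_+,\varphi_-)$. With $R=\max_C\nu(g)$, consider the compact sets
$$S=\{u\in U\mid\nu(g(u))\le R\},\qquad S_\pm=S\cap\{\varphi_\pm\le0\},\qquad S_0=S\cap\{\varphi_+\ge0,\ \varphi_-\ge0\}.$$
We have $C\subseteq S=S_+\cup S_-\cup S_0$, $u^-\in S_+$ and $u^+\in S_-$. Since $g$ does not vanish, $S_+$ and $S_-$ are disjoint, and $\hat g\neq0$ on $S_0$. In particular $\varphi_\pm$ are $C^1$ near $S_0$. The set $S_0$ is non-empty because $C$ is connected.

Let $u\in S_0$. We claim that some $y\in U$ makes both numbers $D\varphi_\pm(u)(y-u)$ negative. Otherwise, the convex set formed by these pairs of numbers can be separated from the open negative quadrant. This gives $t\in[0,1]$ such that
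$$\big(tD\varphi_+(u)+(1-t)D\varphi_-(u)\big)(y-u)\ge0\quad\text{for all }y\in U.$$
The left side is $\langle c,Dg(u)(y-u)\rangle$ with $\hat c=\lambda\hat g(u)/\|\hat g(u)\|$ and $c_i=2t-1$. This contradicts steerability.

By continuity and compactness, there are $\gamma>0$, finitely many relatively open sets $V_k\subseteq S$ covering $S_0$, and points $y_k\in U$, such that
$$\hat g(u)\ne0\quad\text{and}\quad D\varphi_\pm(u)(y_k-u)\le-2\gamma\qquad\text{on }\overline{V_k}.$$
Choose continuous functions $\psi_k\ge0$ on $S$, vanishing outside $V_k$, whose sum $\chi$ is at most $1$ and equals $1$ on $S_0$. For $0<\tau\le1$ let
$$T(u)=u+\tau\sum_k\psi_k(u)(y_k-u).$$
By convexity $T(u)\in U$, and $\|T(u)-u\|\le\tau\chi(u)\operatorname{diam}U$. The derivatives $D\varphi_\pm$ are uniformly continuous near $\bigcup_k\overline{V_k}$. Hence, for small $\tau$,
$$\varphi_\pm(T(u))\le\varphi_\pm(u)-\gamma\tau\chi(u)\qquad(u\in S).$$
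So $T$ is a continuous map from $S$ to itself which preserves $S_+$ and $S_-$.

Take an integer $l>R/(\gamma\tau)$. If $T^l(u)\notin S_+\cup S_-$, all earlier iterates lie in $S_0$. Then $\varphi_+(T^l(u))\le R-l\gamma\tau<0$, which is absurd. The connected set $T^l(C)$ therefore lies in the union of the disjoint compact sets $S_+$ and $S_-$, and meets both. This is a contradiction. ∎

**Proof of Theorem 1.** (a) Let $z\in\mathcal I$ and $w\in W$. Take $C$ as in (2) and put $g=f(w,\cdot)$. The remainder bounds give
$$\min_C\big(g_i+\lambda\|\hat g-\hat z\|\big)\le a^-+e^+\le z_i\le a^++e^-\le\max_C\big(g_i-\lambda\|\hat g-\hat z\|\big),$$
and Lemma 1 applies.

(b) Let $z=f(w,u)\in B$ with $u\in C\in\mathcal C(w)$. Evaluating at $u$ gives $a^-\le z_i-\underline\beta+\lambda b$ and $a^+\ge z_i-\overline\beta-\lambda b$. These are the inequalities in (3).

(c) Fix $\hat z$. In the first case, put $A^-=\sup_wa^-$ and $A^+=\inf_wa^+$. A point of $\mathcal O\setminus\mathcal I$ has $z_i\in A^-+[e^-,e^+]$ or $z_i\in A^++[e^-,e^+]$. In the second case, apply this argument to each of the $k$ members. ∎

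**Example 2.** Let $U=[-1,1]^2$, $W=[-\frac14,\frac14]$ and $\alpha(w,u)=(u_1+w,\ \frac12u_1^2+u_2^2)$. The Jacobian of $\alpha$ in $u$ is singular along $u_2=0$. Let $f=\alpha+\beta$, where $\beta$ is $C^1$ and its components satisfy $|\beta_j|\le\delta$ and $|\partial\beta_j/\partial u_1|\le\frac14$.

Take $i=2$, $\lambda=2$ and $B=\{|z_1|\le\frac34-\delta\}$. We have $2\,\partial f_1/\partial u_1\ge\frac32>|\partial f_2/\partial u_1|$. For $z\in B$, $f_1>z_1$ forces $u_1>-1$, and $f_1<z_1$ forces $u_1<1$. Moving $u_1$ thus shows that $U$ is admissible. By Theorem 1, the robust range contains all $z\in B$ such that
$$\tfrac12\big(|z_1|+\tfrac14\big)^2+3\delta\ \le\ z_2\ \le\ 1+\tfrac12\max\big(|z_1|-\tfrac14,0\big)^2-3\delta.$$
Reversing the signs of the two terms $3\delta$ gives an over-approximation within $B$.

## 4. Refinement: multiscale subdivision

We now remove all steerability assumptions. In the rest of the paper, $m\ge n\ge2$ and $r\ge2$ are integers, $U=[0,1]^m$, and
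$$s=m-n+2.$$
Let $\mathcal F_r$ be the class of $C^r$ functions $U\to\mathbb R^n$ whose components have all partial derivatives of orders $0,\dots,r$ bounded by $1$ in absolute value. Any other known bound reduces to this one by scaling.

Treating the cells of a mesh separately is not enough. The image of $(u_1,\dots,u_{n-1},h^{r-1}u_n)$ has volume $h^{r-1}$, but on each cell of side $h$ the last component is within $h^r$ of a constant. A cellwise rule that is sound for all remainders of size $h^r$ therefore certifies only a null set. We shall instead check steerability on cubes as large as possible, and evaluate (2) on these cubes with the finest Taylor polynomials.

### 4.1 The algorithm

Let $Q\subseteq U$ be a closed dyadic cube of level $j$, that is, of side $\rho=2^{-j}$. Let $P_Q$ be the Taylor polynomial of degree $r-1$ of $f\in\mathcal F_r$ at the center of $Q$. Put $M=nm^r$ and $\eta_j=M2^{-jr}$. Taylor's theorem gives, on $Q$,
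$$\|f-P_Q\|\le\eta_j,\qquad\|Df-DP_Q\|\le\eta_j/\rho,\qquad\|DP_Q\|\le2M.\tag{4}$$

A *pair* of level $j$ consists of such a cube $Q$ and a half-open cube $B$ of the grid $\eta_j\mathbb Z^n$. We write $z_B$ for the center of $B$. The *children* of $(Q,B)$ are the $2^{m+rn}$ pairs $(Q',B')$ of level $j+1$ with $Q'\subset Q$ and $B'\subset B$. We fix
$$\lambda=2n,\qquad K=(n+1)(4n+3).$$

**Definition 2.** A pair $(Q,B)$ of level $j$ is *regular* if there is an index $i$ with the following property. For all $u\in Q$ with $\|P_Q(u)-z_B\|\le K\eta_j$, and all $c\in\Gamma_i$, there is $y\in Q$ such that
$$\langle c,DP_Q(u)(y-u)\rangle<-\frac{\eta_j}{\rho}\,\|c\|\,\|y-u\|.\tag{5}$$
We denote by $\mathcal C(Q,B)$ the family of connected components of $\{u\in Q\mid\|P_Q(u)-z_B\|\le(n+1)\eta_j\}$.

Regularity is a sentence of bounded complexity, and $\mathcal C(Q,B)$ has $\lesssim1$ members by (S1).

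**Lemma 2.** *The family $\mathcal C(Q,B)$ covers $Q\cap f^{-1}(B)$. If $(Q,B)$ is regular with index $i$, its members are admissible for $(f|_Q,z)$ for all $z\in B$.*

**Proof.** Points of $B$ are within $n\eta_j$ of $z_B$, so the first claim follows from (4).

Let $z\in B$. On a member of the family we have $\|f-z\|\le(2n+2)\eta_j$. Since $\|\cdot\|\le\nu\le(2n+1)\|\cdot\|$, this gives $\nu(f-z)\le R$, where $R=(2n+1)(2n+2)\eta_j$. Any $u\in Q$ with $\nu(f(u)-z)\le R$ satisfies
$$\|P_Q(u)-z_B\|\le R+(n+1)\eta_j=K\eta_j.$$
For $c\in\Gamma_i$, the point $y$ of (5) then satisfies $\langle c,Df(u)(y-u)\rangle<0$, by (4). ∎

**Algorithm 1** (input: a depth $J\ge1$).

1. Put $h=2^{-J}$, $\delta=\eta_J$ and $I=O=\emptyset$.
2. Start from the $2^n$ pairs $(U,B)$ of level $0$ with $B\subset[-M,M)^n$.
3. Process each pair $(Q,B)$ as follows.
   - If it is regular, apply Theorem 1 to $f|_Q$, with an index $i$ from Definition 2, the family $\mathcal C(Q,B)$, and $-\underline\beta=\overline\beta=b=\delta$. Take $\alpha(u)=P_{Q'}(u)$, where $Q'\subseteq Q$ is the lexicographically first cube of level $J$ containing $u$. Add $\mathcal I$ to $I$ and $\mathcal O$ to $O$.
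   - If it is irregular and of level less than $J$, process its children.
   - If it is irregular and of level $J$, add $B$ to $O$.

**Theorem 2.** *For every $f\in\mathcal F_r$, Algorithm 1 uses at most $2h^{-m}$ Taylor polynomials of degree $r-1$. It returns semi-algebraic sets $I\subseteq f(U)\subseteq O$ such that*
$$\operatorname{vol}(O\setminus I)\lesssim\varepsilon(h):=\begin{cases}h^r&\text{if }r>s,\\ h^r\log(1/h)&\text{if }r=s,\\ h^{2r-s}&\text{if }r<s.\end{cases}$$
*Given these polynomials, membership of a point in $I$ or in $O$ can be decided with $\lesssim h^{-m}$ arithmetic operations and comparisons on real numbers.*

The bound tends to zero when $r>s/2$. Its proof requires showing that irregular pairs are rare.

### 4.2 Counting irregular pairs

The set $P_Q(Q)$ has diameter $\lesssim2^{j(r-1)}$ in units of $\eta_j$. The next lemma says that the irregular cubes $B$ are no more numerous than those along a set of codimension two.

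**Lemma 3.** *For each cube $Q$ of level $j$, the number of irregular pairs $(Q,B)$ is $\lesssim2^{j(r-1)(n-2)}$.*

We first prove a statement on polynomials. Given a polynomial map $p:U\to\mathbb R^n$, call a unit vector $c$ *almost normal* at $x\in U$ if
$$\langle c,Dp(x)(x'-x)\rangle\ge-\|x'-x\|\qquad\text{for all }x'\in U.$$

**Lemma 4.** *Let $p$ have degree less than $r$, with $p(0)=0$ and $\|Dp\|\le L$ on $U$, where $L\ge1$. Let $Z$ be the set of values $p(x)$, $x\in U$, for which there are $y\in U$, a vector $c$ almost normal at $x$, and a vector $d$ almost normal at $y$, such that*
$$\|p(x)-p(y)\|\le2K,\qquad\|c+d\|\ge\tfrac1{2n},\qquad\|c-d\|\ge\tfrac1{2n}.$$
*Then $Z$ can be covered by $\lesssim L^{n-2}$ unit cubes.*

**Proof.** For $\sigma\subseteq\{1,\dots,n\}$ of size $k\ge1$, let $\pi_\sigma$ be the projection on the coordinates in $\sigma$. We first show that
$$\operatorname{vol}_k(\pi_\sigma Z)\lesssim L^{n-2}.\tag{6}$$

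Let $T$ be the set of tuples $(x,y,c,d,v,\xi)$ where $x,y,c,d$ are as in the statement, $v=p(x)/L$ and $\xi=p(x)-p(y)$. It is compact, has bounded complexity, and has diameter $\lesssim1$. The map $\Phi=L\pi_\sigma v$ sends $T$ onto $\pi_\sigma Z$. Keep the lexicographically least point of each non-empty fibre. This defines a set $T_\sigma$ of bounded complexity, which $\Phi$ maps bijectively onto $\pi_\sigma Z$. By (S2) and (S3), it has dimension at most $k$ and $k$-dimensional measure $\lesssim1$.

Partition $T_\sigma$ into finitely many $C^1$ manifolds, on each of which $x$ stays in one relatively open face of $U$, and so does $y$. Pieces of dimension less than $k$ have null images. On a piece of dimension $k$, take a unit tangent vector $(\dot x,\dot y,\dot c,\dot d,\dot v,\dot\xi)$ and put $\dot z=L\dot v$. Then
$$\dot z=Dp(x)\dot x=Dp(y)\dot y+\dot\xi.$$
For small $t$, the points $x\pm t\dot x$ and $y\pm t\dot y$ belong to $U$. Almost normality therefore gives
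$$|\langle c,\dot z\rangle|\le\|\dot x\|\le1,\qquad|\langle d,\dot z\rangle|\le\|\dot y\|+\|\dot\xi\|\le2.$$
The vectors $c+d$ and $c-d$ are orthogonal and have norm at least $1/(2n)$. So the projection of $\dot z$ on the plane they span has norm at most $6\sqrt2\,n\le9n$. The rest of $\dot z$ lies in the orthogonal complement, which has dimension $n-2$.

At each point of the piece, $D\Phi$ is thus the sum of a map of norm at most $9n$ and a map of rank at most $n-2$. Hence at most $n-2$ of its singular values exceed $9n$. None exceeds $L$. The Jacobian of $\Phi$ is therefore at most $(9n)^2L^{n-2}$, and the area formula gives (6).

Now translate the unit grid by a uniform random vector of $[0,1)^n$. A *grid flat* of type $\sigma$ is obtained by fixing the coordinates in $\sigma$ at grid values. The only flat of type $\emptyset$ is $\mathbb R^n$. For $\sigma\neq\emptyset$, the expected number of flats of type $\sigma$ that meet $Z$ is $\operatorname{vol}_k(\pi_\sigma Z)$. By (6), for some translation only $\lesssim L^{n-2}$ grid flats meet $Z$.

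Consider a closed cube of this grid that meets $Z$. Let $F$ be a face of least dimension that meets $Z$, possibly the cube itself. The compact set $Z\cap F$ lies in the relative interior of $F$. It is therefore both open and closed in $Z\cap\operatorname{aff}F$, and contains a connected component of that set.

By (S1), each flat provides $\lesssim1$ components. A component obtained in this way determines $F$, and $F$ belongs to at most $2^n$ cubes. So $\lesssim L^{n-2}$ cubes meet $Z$. ∎

**Proof of Lemma 3.** Write $Q=u_Q+\rho U$ and let
$$p(x)=\frac{P_Q(u_Q+\rho x)-P_Q(u_Q)}{\eta_j},\qquad\zeta_B=\frac{z_B-P_Q(u_Q)}{\eta_j}.$$
By (4), Lemma 4 applies to $p$ with $L=2\cdot2^{j(r-1)}$.

Suppose that $(Q,B)$ is irregular. For every index $i$, negate Definition 2 and normalize the vector $c$. This gives a point $x^i\in U$ with $\|p(x^i)-\zeta_B\|\le K$, and a unit vector $c^i$, almost normal at $x^i$, with $|c^i_i|\le1/\lambda=1/(2n)$.

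Choose $i$ such that $|c^1_i|\ge1/n$. Then $\|c^1\pm c^i\|\ge1/(2n)$ and $\|p(x^1)-p(x^i)\|\le2K$, so $p(x^1)\in Z$. Thus $\zeta_B$ is within distance $K$ of $Z$. The points $\zeta_B$ form a translate of $\mathbb Z^n$, and by Lemma 4 only $\lesssim L^{n-2}$ of them are this close to $Z$. ∎

### 4.3 Precision and cost

**Proof of Theorem 2.** There are at most $2h^{-m}$ dyadic cubes of level at most $J$. Call a processed pair *terminal* if it is regular or of level $J$.

*Soundness.* By (4), $\|f-\alpha\|\le\delta$. Lemma 2 and Theorem 1(a) then give $I\subseteq f(U)$. For every $u\in U$, some terminal pair has $u\in Q$ and $f(u)\in B$. Hence $f(u)\in O$, by Theorem 1(b) or by the last rule of the algorithm. Both sets are defined by first-order formulas, so they are semi-algebraic.

*Precision.* The set $O\setminus I$ is contained in the union of the sets $\mathcal O\setminus\mathcal I$ of the regular terminal pairs and the cubes $B$ of the irregular ones. A terminal pair of level $j$ contributes volume $\lesssim\delta\eta_j^{n-1}$. For a regular pair, this follows from Theorem 1(c) and Fubini's theorem, since $e^+-e^-=2(1+\lambda)\delta$. For an irregular one, $j=J$ and $\operatorname{vol}B=\delta\eta_J^{n-1}$.

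Every processed pair of level $j\ge1$ is a child of an irregular pair. By Lemma 3, there are $\lesssim2^{jm+j(r-1)(n-2)}$ of them, and this bound also holds for $j=0$. Consequently
$$\operatorname{vol}(O\setminus I)\lesssim h^r\sum_{j=0}^J2^{j[m+(r-1)(n-2)-r(n-1)]}=h^r\sum_{j=0}^J2^{j(s-r)}\asymp\varepsilon(h).$$

*Cost.* To test a point $z$, we follow only the pairs with $z\in B$. There is at most one for each $Q$, and by (S1) its regularity and its components cost $\lesssim1$ operations. For a regular terminal pair and one component, each inequality in (2) or (3) is a disjunction of sentences of bounded complexity, one for each cube $Q'\subseteq Q$ of level $J$. The terminal cubes $Q$ that we visit have disjoint interiors, so $\lesssim h^{-m}$ sentences are evaluated in all. ∎

## 5. Optimality of the convergence exponent

An *$N$-query method* chooses $N$ points of the domain, deterministically and possibly adaptively. At each point it receives all partial derivatives of $f$ of order at most $r$. It then returns a measurable set, with no limit on computation. Algorithm 1 is such a method, with $N\le2h^{-m}$.

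**Theorem 3.** *Let $N\ge2$, and suppose that an $N$-query method returns a set $I(f)\subseteq f(U)$ for every $f\in\mathcal F_r$. Then, for some $f\in\mathcal F_r$,*
$$\operatorname{vol}\big(f(U)\setminus I(f)\big)\gtrsim\begin{cases}N^{-r/m}&\text{if }r\ge s,\\ N^{-(2r-s)/m}&\text{if }s/2<r<s,\\ (\log N)^{-s}&\text{if }r=s/2,\\ 1&\text{if }r<s/2.\end{cases}$$
*The same bounds hold for $\operatorname{vol}(O(f)\setminus f(U))$ if the method returns over-approximations $O(f)$.*

For instance, take $r=2$, the order of the explicit Taylor method in Corollary 1 of [GP]. As soon as $m\ge n+3$, no subdivision strategy based on pointwise derivatives and the global derivative bound converges uniformly on $\mathcal F_2$.

**Proof.** We construct $f_0\in\mathcal F_r$ with a null image and run the method on it. We then modify $f_0$ away from the queried points, obtaining $f\in\mathcal F_r$ with a large image. The method returns the same set for both functions. An under-approximation then misses almost all of $f(U)$, and an over-approximation of $f_0(U)$ contains $f(U)$. It suffices to bound $\operatorname{vol}f(U)$ from below.

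Fix a smooth function $\omega$, compactly supported in $(0,1)^m$ and equal to $1$ on $[\frac13,\frac23]^m$. A box is *free* if its interior contains no query. On a box, $t\in[0,1]^m$ denotes the normalized coordinates. Below, $\kappa>0$ is a small constant depending only on $m,n,r$.

*The case $r\ge s$.* Take $f_0(u)=(u_1,\dots,u_{n-1},0)$. Cut $U$ into $k^m$ equal cubes, where $k=\lceil(2N)^{1/m}\rceil$. At least half of them are free. On each free cube, add $\kappa k^{-r}t_m\omega(t)$ to the last component. The result is in $\mathcal F_r$.

The middle third of a free cube is mapped onto a box of volume $\asymp k^{-(n-1)-r}$. The free cubes have at least $k^{n-1}/2$ distinct projections on the first $n-1$ coordinates, and distinct projections give disjoint boxes. So $\operatorname{vol}f(U)\gtrsim k^{-r}\asymp N^{-r/m}$.

*The case $r<s$.* Write $u=(x,y)\in[0,1]^{n-2}\times[0,1]^s$. Let $J\ge1$ be the least integer with $4^{Jm}\ge2N$. Define gaps
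$$g_j=a\,4^{-js/(2r)}\quad(1\le j\le J),\qquad\text{where}\quad\frac1a=4\sum_{j=1}^J4^{j(1-s/(2r))}.\tag{7}$$
Thus $\sum_j4^jg_j=\frac14$ and $g_j^r=a^r2^{-js}$.

We define nested cubes in $[0,1]^s$, called plateaus. The plateau of level $0$ is $[0,1]^s$. Cut each plateau of level $j-1$ into $4^s$ equal cubes, and move every face of each cube inwards by $g_j$. This gives its children, which are the plateaus of level $j$. Their side $\ell_j$ satisfies
$$4^j\ell_j=1-2\sum_{k\le j}4^kg_k\ge\tfrac12.$$
Label the children $\Pi$ of each plateau bijectively by vectors $e_\Pi\in\{0,\dots,2^s-1\}^2$.

For $\Pi$ of level $j\ge1$, choose a smooth cutoff $\chi_\Pi$ with values in $[0,1]$, equal to $1$ on $\Pi$, and compactly supported in the interior of the cube from which $\Pi$ was shrunk. We may require its derivatives of order $k\le r$ to be $\lesssim g_j^{-k}$. Put
$$G(y)=\sum_{j=1}^J\ \sum_{\Pi\text{ of level }j}g_j^r\,\chi_\Pi(y)\,e_\Pi,\qquad f_0(x,y)=(x,\kappa G(y)).$$

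The shells on which the cutoffs vary are pairwise disjoint. Near any point, all cutoffs but at most one are therefore identically $0$ or $1$. Since $g_j\le4^{-j}$, the derivatives of $G$ of orders $0,\dots,r$ are $\lesssim1$, and so $f_0\in\mathcal F_r$. For the same reason, the image of $G$ lies in finitely many segments, and so $f_0(U)$ is null.

On each plateau $\Pi$ of level $J$, the function $G$ has a constant value $G_\Pi\in g_J^r\mathbb Z^2$. These values are distinct, because the labels of $\Pi$ and its ancestors are the digits of $G_\Pi/g_J^r$ in base $2^s$.

Cut $[0,1]^{n-2}$ into cubes $E$ of side $4^{-J}$; this factor is absent when $n=2$. There are $4^{Jm}$ boxes $E\times\Pi$ with $\Pi$ of level $J$, and at least half of them are free. On each free box, add $\kappa g_J^r\,\omega(t)\,(t_{m-1},t_m)$ to the last two components. All sides of the box are at least $g_J$, so the result $f$ is in $\mathcal F_r$.

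The image of a free box contains the product of the middle third of $E$ with the square $\kappa G_\Pi+\kappa g_J^r[\frac13,\frac23]^2$. These products are pairwise disjoint. Hence
$$\operatorname{vol}f(U)\gtrsim4^{Jm}\,4^{-J(n-2)}\,g_J^{2r}=a^{2r}.$$
By (7), $a^{2r}$ is of order $4^{-J(2r-s)}$ if $2r>s$, of order $J^{-s}$ if $2r=s$, and of order $1$ if $2r<s$. Since $4^J\asymp N^{1/m}$, the theorem follows. ∎

## 6. Application to disturbances and discrete-time systems

### 6.1 Disturbances

Let $W=[0,1]^q$ with $q\ge1$. Define $\mathcal F_r(W)$ like $\mathcal F_r$, for functions on $W\times U$.

**Corollary 1.** *Let $f\in\mathcal F_r(W)$. From $\lesssim h^{-(m+q)}$ Taylor polynomials one obtains sets $I(w)$ and $O(w)$, jointly semi-algebraic in $(w,z)$, such that for every $w\in W$,*
$$I(w)\subseteq f(w,U)\subseteq O(w),\qquad\operatorname{vol}(O(w)\setminus I(w))\lesssim\varepsilon(h).$$

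*(a) For every non-empty $W'\subseteq W$, the sets $\bigcap_{w\in W'}I(w)$ and $\bigcap_{w\in W'}O(w)$ under- and over-approximate $\operatorname{range}(f,W',U)$. If $W'$ has $k$ elements, their difference has volume $\lesssim k\,\varepsilon(h)$.*

*(b) Let $\mu$ be a Borel probability measure on $W$. For $0<\theta\le1$, let $R_\theta$ be the set of $z$ such that $\mu\{w\mid z\in f(w,U)\}\ge\theta$. Define $I_\theta$ and $O_\theta$ in the same way from $I(w)$ and $O(w)$. Then $I_\theta\subseteq R_\theta\subseteq O_\theta$ and*
$$\int_0^1\operatorname{vol}(O_\theta\setminus I_\theta)\,d\theta\lesssim\varepsilon(h).$$

**Proof.** Section 4 uses only two properties of the polynomials $P_Q$: their degree and the bounds (4). Take $M=n(m+q)^r$. Given $w$ and $Q$, let $V\subseteq W$ be the lexicographically first dyadic cube of the same level as $Q$ that contains $w$. Then $P_{V\times Q}(w,\cdot)$ satisfies (4) for $f(w,\cdot)$. Running Algorithm 1 with these polynomials gives $I(w)$ and $O(w)$. They depend semi-algebraically on $w$ by (S1).

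Part (a) follows from a union bound. By Fubini's theorem, the integral in (b) equals $\int_W\operatorname{vol}(O(w)\setminus I(w))\,d\mu(w)$. ∎

For the full robust range, Theorem 1(c) gives an error of the order of the remainder when one admissible set suffices for each $w$. Some hypothesis of this kind is unavoidable.

**Proposition 1.** *There is a smooth $f\in\mathcal F_r(W)$ whose robust range has positive volume, and with the following property. Every method that makes finitely many queries, and under-approximates the robust range of all functions in $\mathcal F_r(W)$, returns a null set on $f$.*

**Proof.** Put $\phi=2\pi(w_1+u_2)$ and
$$f(w,u)=\kappa\big((1+u_1)\cos\phi,\ (1+u_1)\sin\phi,\ u_3,\dots,u_n\big).$$
Choose $\kappa>0$ so that the derivatives of order at most $r$ are bounded by $1/2$. For every $w$, the image is the same product of an annulus and a cube.

Let $t\in[0,1]$ differ from the coordinate $w_1$ of every query made on $f$. Choose a smooth $\chi$ with $\chi(t)=1$ that vanishes near these coordinates. In $\phi$, replace $u_2$ by $u_2+\epsilon\chi(w_1)(1-2u_2)$. For small $\epsilon>0$, the new function is in $\mathcal F_r(W)$ and gives the same answers to the queries. At $w_1=t$, its image misses the half-hyperplane
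$$H_t=\{z\mid(z_1,z_2)\in\mathbb R_{\ge0}\,(\cos2\pi t,\sin2\pi t)\}.$$
The returned set therefore misses $H_t$ for all but finitely many $t$. The sets $H_t$ cover $\mathbb R^n$, so the returned set is null. ∎

### 6.2 Discrete-time reachability

Consider a $C^r$ system $z^{k+1}=F(z^k,v^k)$ in $\mathbb R^n$, with $z^0$ in a box and each input $v^k$ in a box of $\mathbb R^d$. The set reached after $H$ steps is the image of a function of $m=n+Hd$ variables, so $s=Hd+2$.

Given a bound on the derivatives of this function, Theorem 2 applies after scaling, with a constant that depends on this bound and on $H$. The undecided volume tends to zero if $r>1+Hd/2$, and it is $O(h^r)$ if $r>Hd+2$. Without inputs, it is $O(h^2\log(1/h))$ for $r=2$ and $O(h^r)$ for all $r\ge3$. The dynamics need not be invertible, even locally.

## 7. Conclusion and future work

The higher-order scalar AE extension has a vector-valued counterpart. Used at several scales, it under-approximates the image of every function in $\mathcal F_r$ with the optimal exponent $\min(r,2r-s)/m$, for all $r>s/2$.

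Two borderline cases are not fully settled. At $r=s$, the upper and lower bounds differ by a logarithm. At $r=s/2$, we exclude algebraic rates but prove no convergence. The linear cost is also a statement for fixed dimensions and order: the constants from semi-algebraic computation are large, and we have not implemented the algorithm. Replacing these computations by interval or Bernstein tests, while keeping the rate, is a natural next step.
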